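\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\Large\bf The Long-Term Yield and the Dividend Frontier of a Compound Poisson Surplus under a Vasicek Interest Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
{\bf Abstract}\;\; We maximize expected discounted dividends until ruin for a compound Poisson surplus and an independent Vasicek short rate. The dividend rate is bounded by a constant below the premium rate, and claims have a finite mean and a density satisfying mild conditions. Earlier work assumes that the long-term yield $b$ of the Vasicek model is positive. We ask what the sign of $b$ does. We first give a necessary and sufficient condition for the value to be finite. We then find the asymptotic form, with an error tending to zero, of the interest rate at which a company with a large surplus switches from waiting to paying. For $b>0$ this rate tends to $-\infty$, linearly under a Cram\'er condition and logarithmically for regularly varying claim densities. For $b=0$ and finite value it converges, and the limit solves an equation of Black--Scholes type. For $b<0$ and finite value it tends linearly to $+\infty$, so that at any given rate a sufficiently rich company pays nothing.

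\vspace{3mm}{\bf Keywords:} Optimal dividends, Vasicek model, Long-term yield, Negative interest rates, Hamilton-Jacobi-Bellman equation, Renewal theorem
\end{minipage}
\end{center}

\section{Introduction}
Since de Finetti \cite{DF}, expected discounted dividends have served as a measure of the value of an insurance company. For a compound Poisson surplus with a bounded dividend rate and a constant positive interest rate, the problem is well understood. Gerber and Shiu \cite{GS} obtained an optimal threshold strategy for exponential claims, and Azcue and Muler \cite{AM} treated general claims.

Less is known when the short rate is random. Eisenberg \cite{E} studied a Brownian surplus under the Vasicek model and showed that the value function is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation. Tian and Zhang \cite{TZ} proved the corresponding result for a compound Poisson surplus. Both papers solve the problem when the discount factor is a geometric Brownian motion, but neither describes the optimal strategy for the Vasicek rate. Eisenberg, Kremsner and Steinicke \cite{EKS} replaced ruin by a horizon that does not depend on the strategy, and found an explicit separating curve when this horizon is deterministic. Bandini, De Angelis, Ferrari and Gozzi \cite{BDFG} proved that a barrier decreasing in the rate is optimal for a Brownian surplus, unrestricted dividends and a positive CIR rate.

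The papers \cite{E,EKS,TZ} all assume that a certain constant $b$ is positive; in \cite[Remark 4.2]{TZ} this is presented as a means of bounding the value function. The constant is the yield of a bond with very long maturity. It becomes negative when the volatility is large, even if the mean short rate is positive. It was noted in \cite{EKS}, and for L\'evy discounting in \cite{EP}, that without an assumption of this kind a company that can pay forever has infinite value. We ask exactly when the assumption can be dropped, and how the optimal strategy depends on the sign of $b$.

In Section 3 we answer the first question for the model of \cite{TZ}, including the boundary cases. In Section 4 we study the \emph{dividend frontier}, that is, the rates $\rho(x)$ at which a company with surplus $x$ is indifferent between paying and waiting. Let $a$ be the speed of mean reversion and $g$ the claim density. Under the assumptions of Section 2, and whenever the value is finite, Theorem \ref{main} gives, as $x\to\infty$,
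\[
\rho(x)=\begin{cases}
-a|\eta|x+\text{const}+o(1), & b>0,\ \text{Cram\'er claims},\\
-an-b\log n+a\log\log n+\text{const}+o(1), & b>0,\ g\text{ regularly varying of index}<-2,\\
\text{const}+o(1), & b=0,\\
+a|\eta|x+\text{const}+o(1), & b<0.
\end{cases}
\]
Here $\eta$ is a root of a Lundberg equation and $n=\log(1/g(x))$. The constants in the second and third lines are explicit. We know of no earlier result that locates the frontier for a Vasicek rate when the ruin time depends on the strategy. The proofs do not require concavity of the value function.

\section{Problem Formulation}
Let $S_t$ be a compound Poisson process with intensity $\lambda>0$. The claims have density $g$, tail $\bar G$ and mean $\mu$. The short rate is independent of $S$ and satisfies
\[
dr_t=a(\hat b-r_t)dt+\hat\delta\,dB_t,\qquad r_0=r,
\]
with $a,\hat\delta>0$ and $\hat b\in\R$. We work on the canonical space of these two processes. A strategy is a process $L_t=\int_0^tl_sds$, where $l$ is progressively measurable with values in $[0,M]$. The surplus, the ruin time and the value function are
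\[
X_t=x+ct-S_t-L_t,\qquad \tau=\inf\{t:X_t<0\},\qquad
V(r,x)=\sup_LE\int_0^\tau e^{-\int_0^tr_sds}l_t\,dt .
\]
Throughout the paper we assume that
\begin{equation}\label{standing}
0<M<c,\qquad \mu<\infty,\qquad g\text{ has finitely many discontinuities},\qquad g(y)\le K(1+y)^{-2}.
\end{equation}
The letters $K,k$ denote positive constants that may change from line to line and never depend on the strategy. Since $M<c$, the surplus increases between claims at a speed in $[c-M,c]$. Put
\[
b=\hat b-\frac{\hat\delta^2}{2a^2},\qquad v^2=\frac{\hat\delta^2}{2a^3}.
\]

We first make the discount rate constant, using the long-term factorization of Hansen and Scheinkman \cite{HS}. Integrating the equation for $r_t$ gives
\[
e^{-\int_0^tr_sds}=e^{-bt}\,e^{(r_t-r)/a}\,\exp\Big\{-\frac{\hat\delta}{a}B_t-\frac{\hat\delta^2}{2a^2}t\Big\}.
\]
We take the last factor as a density process, and \emph{from now on $P$ and $E$ refer to the new measure}. The law of $S$ is unchanged. The process $Z_t=r_t/a$ is independent of $S$ and has generator and invariant law
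\[
\cA=av^2\partial_{zz}+(b-av^2-az)\partial_z,\qquad \pi=N(b/a-v^2,\,v^2).
\]
With $z=r/a$ the problem becomes
\[
W(z,x):=e^zV(az,x)=\sup_LJ^L(z,x),\qquad J^L(z,x)=E\int_0^\tau e^{-bt+Z_t}l_t\,dt .
\]
We can write $Z_t=ze^{-at}+\xi_t$, where $\xi$ does not depend on $z$ and is Gaussian with bounded mean and variance. Hence
\begin{gather}
Ee^{Z_t}\le K\exp(ze^{-at})\le K(1+e^z),\label{mom}\\
W(z,x)\le W(z',x)\le e^{z'-z}W(z,x)\qquad(z\le z').\label{lipz}
\end{gather}

For a constant dividend rate $l\in\{0,M\}$ we write $X^l$, $\tau^l$ and $J^l$. Every strategy satisfies $X^M\le X\le X^0$. Let
\[
\psi_l(s)=(c-l)s+\lambda\int_0^\infty(e^{-sy}-1)g(y)dy,\qquad b_*=\min_{s\ge0}\psi_0(s).
\]
Then $b_*<0$ if $c<\lambda\mu$, and $b_*=0$ otherwise. The Esscher measure $P^s$ has density process $\exp\{s(X^l_t-x)-\psi_l(s)t\}$, which does not depend on $l$. Under $P^s$ claims arrive with intensity $\lambda e^{-sy}g(y)dy$, while $Z$ keeps its law and remains independent of $S$. Convolutions are taken in the surplus variable: $(W*g)(z,x)=\int_0^xW(z,x-y)g(y)dy$.

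\section{Finiteness of the Value Function}
We begin with a classical renewal argument.

\begin{lem}\label{ren}
Let $l\in\{0,M\}$, and suppose that $\psi_l$ is finite near $\eta$ and $\psi_l'(\eta)\le0$. Let $\chi$ be measurable with $|\chi(y)|\le Ke^{-ky}$, and put $\varphi(x)=E^\eta\int_0^{\tau^l}\chi(X^l_t)dt$. There are $\Phi\ge0$ and a probability density $\gamma$ on $(0,\infty)$ with finite mean $m_\gamma$ such that
\begin{equation}\label{reneq}
\varphi=q+\varphi*\gamma,\qquad q(x)=\frac1{c-l}\int_0^\infty e^{-\Phi y}\chi(x+y)dy .
\end{equation}
The function $\varphi$ is bounded, and $\varphi(x)\to m_\gamma^{-1}\int_0^\infty q(y)dy$ as $x\to\infty$.
\end{lem}
\begin{proof}
Under $P^\eta$, $X^l$ is a classical risk process with drift $\psi_l'(\eta)\le0$, so it falls below its initial level almost surely. Before it does so, the expected time spent at height $dy$ above that level is $(c-l)^{-1}e^{-\Phi y}dy$, where $\Phi$ is the largest zero of its Laplace exponent \cite[Corollary 8.8]{K}. The undershoot therefore has density
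\[
\gamma(s)=\frac{\lambda}{c-l}\int_0^\infty e^{-\Phi y}e^{-\eta(s+y)}g(s+y)dy .
\]
Its mean is finite because claims have an exponential moment under $P^\eta$. Summing over the successive record minima gives $\varphi=\sum_{j\ge0}q*\gamma^{*j}$, and so \eqref{reneq}. Since $q$ is continuous and decays exponentially, the key renewal theorem \cite[XI.1]{F} gives the rest.
\end{proof}

\begin{thm}\label{fin}
Assume \eqref{standing}. If $b>0$, or if $c<\lambda\mu$ and $b\ge b_*$, then $V$ is finite everywhere. In all other cases $V\equiv+\infty$.
\end{thm}
\begin{proof}
Since $\tau\le\tau^0$ and $\tau^0$ is independent of $Z$, \eqref{mom} gives
\begin{equation}\label{Wbar}
W(z,x)\le\overline W(z,x):=ME\int_0^{\tau^0}e^{-bt+Z_t}dt\le K(1+e^z)E\int_0^{\tau^0}e^{-bt}dt .
\end{equation}
This is finite if $b>0$. Let $c<\lambda\mu$ and $b_*\le b<0$, and let $\eta$ be the smallest positive root of $\psi_0(\eta)=b$. Then $\psi_0'(\eta)\le0$, and Lemma \ref{ren} gives
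\begin{equation}\label{life}
E\int_0^{\tau^0}e^{-bt}dt=e^{\eta x}E^\eta\int_0^{\tau^0}e^{-\eta X^0_t}dt\le Ke^{\eta x}.
\end{equation}
The left side decreases in $b$, so it is also finite for $b=0$.

Next let $b<b_*$. Taking $s$ slightly larger than the minimizer of $\psi_0$ on $[0,\infty)$, we have $\psi_0'(s)>0$ and $b':=\psi_0(s)-2s\psi_0'(s)>b$. Under $P^s$ the process $X^0$ survives with positive probability, and $X_t^0/t\to\psi_0'(s)$. Hence, for fixed $(z,x)$ and large $t$,
\[
P(\tau^0>t)=E^s\big[e^{-s(X_t^0-x)+\psi_0(s)t};\,\tau^0>t\big]\ge ke^{b't}.
\]
Pay at rate $M$ during $[t,t+1]$ only. Restricting to the event that no claim occurs in this interval, we see that the return is at least $ke^{(b'-b)t}$. Thus $W=\infty$.

The remaining case is $c\ge\lambda\mu$ and $b=0$. Let $x>0$ and $l_t=M\one_{\{Z_t>R\}}$, so that $W(z,x)\ge e^REL_\tau$. As $R$ is arbitrary, it suffices to show that $EL_\tau\ge x$. We may assume $EL_\tau<\infty$. Choose a compact interval $I$ with $\cA z^2\le-1+K\one_I(z)$. On $\{t<\tau,\ Z_t\in I\}$, the conditional expectation of the dividends paid in $[t,(t+1)\wedge\tau]$ is at least some $k_R>0$. Integrating over $t$ gives $k_RE\int_0^\tau\one_I(Z_t)dt\le EL_\tau$. Dynkin's formula for $z^2$ now shows that $E\tau<\infty$. By Wald's identity,
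\[
EL_\tau=x+(c-\lambda\mu)E\tau-EX_\tau\ge x .
\]
For $x=0$, wait one unit of time before using this strategy.
\end{proof}

\begin{rem}
The value at $b=b_*$ is finite when $c<\lambda\mu$ and infinite when $c=\lambda\mu$. The latter fact depends on the randomness of the rate. With $c=\lambda\mu$, exponential claims and a constant zero rate, optional stopping bounds the value by $x+\mu$.
\end{rem}

\section{The Dividend Frontier}
In this section we assume \eqref{standing} and one of the following conditions.
\begin{itemize}
\item[(A)] $b>0$, the equation $\psi_M(\eta)=b$ has a root $\eta<0$, and $g(y)=O(e^{-\kappa y})$ for some $\kappa>|\eta|$.
\item[(B)] $b>0$, and $g$ is regularly varying at infinity with index less than $-2$.
\item[(C)] $b=0$ and $c<\lambda\mu$. We put $\eta=0$.
\item[(D)] $b_*\le b<0$ and $c<\lambda\mu$. We let $\eta$ be the smallest positive root of $\psi_0(\eta)=b$.
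\end{itemize}
By Theorem \ref{fin}, (C) and (D) cover every case with $b\le0$ and finite value. In case (A), convexity gives $\psi_M'(\eta)<0$.

\subsection{Properties of the Value Function}
We use a nonincreasing weight $h$ and a scale $\omega$. In cases (A), (C) and (D), let $\omega(x)=e^{\eta x}$, and let $h(x)$ be, respectively,
\[
e^{-\theta x}\ \text{ with }|\eta|<\theta<\kappa,\qquad (1+x)^{-2},\qquad 1 .
\]
In case (B), take a decreasing $C^1$ function $h_0\sim g$ with $h_0'/h_0\to0$ \cite[\S1.8]{BGT}, and put $h(x)=\omega(x)=h_0(x+x_1)$. Splitting the convolution at $y=(x+x_1)/2$ gives
\[
\frac{(h*g)(x)}{h(x)}\le\int_0^{(x+x_1)/2}\frac{h_0(x+x_1-y)}{h_0(x+x_1)}g(y)dy+K\int_{x_1}^\infty h_0(y)dy .
\]
The right side tends to $1$ as $x_1\to\infty$, uniformly in $x$. We fix $x_1$ so large that $h\le1$ and $\lambda h*g\le(\lambda+b/2)h$. In all four cases,
\begin{equation}\label{hprop}
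h\le\min(1,\omega),\qquad g+|h'|+h*g\le Kh,\qquad|\omega'|\le K\omega .
\end{equation}

\begin{lem}\label{occ}
For each $\varepsilon>0$ there is $K_\varepsilon$ such that, for all $(z,x)$ and all strategies,
\[
E\int_0^\tau e^{-bt}h(X_t)(1+e^{Z_t})dt\le\varepsilon h(x)e^z+K_\varepsilon\omega(x).
\]
\end{lem}
\begin{proof}
We first show that $H:=E\int_0^\tau e^{-bt}h(X_t)dt\le K\omega(x)$. In case (D) this is \eqref{life}. In case (B) it follows from Dynkin's formula, since $(c-l)h'+\lambda h*g-(\lambda+b)h\le-bh/2$ for all $l\in[0,M]$.

If $Y$ is a classical risk process with negative drift and $Y_0=0$, then $\int_0^\infty P(Y_t\ge-1)dt<\infty$ by Chernoff's bound. This integral bounds the expected time spent in any unit interval by a process whose increments are at most those of $Y$, as one sees by restarting at the first visit. Applied to $X$, this settles case (C). In case (A) we apply it to $X^M$ under $P^\eta$:
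\[
H\le E\int_0^\infty e^{-bt}\big(1\wedge e^{-\theta X^M_t}\big)dt
=e^{\eta x}E^\eta\int_0^\infty e^{|\eta|X_t^M}\big(1\wedge e^{-\theta X^M_t}\big)dt\le Ke^{\eta x}.
\]

Now apply the generator of $(Z,X)$, killed at ruin and discounted at rate $b$, to $h(x)e^z$. By \eqref{hprop} the result is at most
$h(x)e^z(K-az)\le h(x)(K_\varepsilon-e^z/\varepsilon)$.
Dynkin's formula and localization give $E\int_0^\tau e^{-bt}h(X_t)e^{Z_t}dt\le\varepsilon h(x)e^z+\varepsilon K_\varepsilon H$.
\end{proof}

Because $M<c$, the surplus can serve as the time variable of a parabolic equation. We use two standard interior regularity results.
\begin{itemize}
\item[(R1)] A continuous viscosity solution of $w_x+\max_{i=1,2}\{\alpha_iw_{zz}+\beta_iw_z+\gamma_iw+f_i\}=0$, with constants $\alpha_i>0$ and locally Lipschitz $\beta_i,\gamma_i,f_i$, has continuous derivatives $w_x,w_z,w_{zz}$. See \cite{W} and \cite[Chapter XIV]{Li}.
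\item[(R2)] Suppose that $w$ has these derivatives and $w_x+\alpha w_{zz}+\beta w_z=f$ in a rectangle, with $\alpha>0$ and $\alpha,1/\alpha,\beta$ bounded and measurable. On each interior rectangle a H\"older norm of $w$ is at most $K(\sup|w|+\sup|f|)$. The exponent and $K$ depend only on these bounds and the rectangles \cite{KS}.
\end{itemize}

\begin{lem}\label{ver}
On $\R\times(0,\infty)$ the derivatives $W_z$, $W_{zz}$ and $u:=W_x$ exist and are continuous, and
\begin{gather}
\cA W+cu+M(e^z-u)^+-(b+\lambda)W+\lambda W*g=0,\label{hjb}\\
0\le u(z,x)\le\tfrac12h(x)e^z+K\omega(x).\label{ub}
\end{gather}
For every strategy and every $x>0$,
\begin{equation}\label{gap}
W(z,x)-J^L(z,x)=E\int_0^\tau e^{-bt}\Big[M\big(e^{Z_t}-u(Z_t,X_t)\big)^+-l_t\big(e^{Z_t}-u(Z_t,X_t)\big)\Big]dt .
\end{equation}
An optimal strategy exists. A strategy is optimal if and only if, almost surely and for almost all $t<\tau$, it pays $M$ when $u(Z_t,X_t)<e^{Z_t}$ and nothing when $u(Z_t,X_t)>e^{Z_t}$.
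\end{lem}
\begin{proof}
Use the same strategy from $x$ and from $x+\varepsilon$, where $\varepsilon\le1$. The returns differ only if the claim that ruins the poorer company leaves a deficit of at most $\varepsilon$. Such claims arrive at rate at most $K\varepsilon h(X_t)$. After such a claim the richer company collects at most $\overline W(Z_\tau,1)\le K(1+e^{Z_\tau})$. By Lemma \ref{occ},
\[
0\le J^L(z,x+\varepsilon)-J^L(z,x)\le\varepsilon\big[\tfrac12h(x)e^z+K\omega(x)\big].
\]
The bound \eqref{lipz} also holds for each $J^L$, with $L$ regarded as a functional of $(\xi,S)$. So the returns are locally Lipschitz, uniformly in $L$, and the dynamic programming principle holds by the usual argument \cite{FS}. The functions $W$ and $f=W*g$ are locally Lipschitz.

Dynamic programming up to the first claim shows, as in \cite{TZ}, that $W$ is a viscosity solution of \eqref{hjb}, in which $f$ may be regarded as a given function. This equation is equivalent to
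\[
W_x+\max_{l\in\{0,M\}}\frac{\cA W-(b+\lambda)W+\lambda f+le^z}{c-l}=0 .
\]
Thus (R1) gives the regularity, and \eqref{ub} follows from the Lipschitz bound.

By \eqref{Wbar},
\[
e^{-bt}W(Z_t,X_t)\one_{\{t<\tau\}}\le ME\Big[\int_{t\wedge\tau^0}^{\tau^0}e^{-bs+Z_s}ds\,\Big|\,\mathcal F_t\Big].
\]
The left side is therefore uniformly integrable over stopping times and tends to $0$ in $L^1$. It\^o's formula and \eqref{hjb} now give \eqref{gap}. The integrand in \eqref{gap} is nonnegative, which proves the optimality criterion.

For existence, let $O=\{(z,x):x>0,\ u(z,x)<e^z\}$, and use the Lipschitz feedback rates $M\min\{1,j\,\mathrm{dist}((z,x),O^c)\}$, $j\ge1$. They increase with $j$. By comparison for scalar differential equations, the corresponding surplus processes decrease with $j$. The cumulative dividends therefore converge, locally uniformly, to an adapted, nondecreasing, $M$-Lipschitz process $L$. Since $O$ and $\{u>e^z\}$ are open, $L$ satisfies the criterion.
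\end{proof}

Note that $V_x(az,x)=e^{-z}u(z,x)$. The next lemma is an envelope formula: a little extra capital matters only if it lets the company just survive a claim.

\begin{lem}\label{env}
Let $x>0$, let $X$ be optimally controlled, and let $\sigma$ be a stopping time. Then
\begin{equation}\label{rep}
u(z,x)=E\Big[\int_0^{\sigma\wedge\tau}e^{-bt}\lambda g(X_t)W(Z_t,0)dt+e^{-b\sigma}u(Z_\sigma,X_\sigma)\one_{\{\sigma<\tau\}}\Big].
\end{equation}
\end{lem}
\begin{proof}
From $x+\varepsilon$, pay the same dividends until $\tau$. Dynamic programming at $\tau$ and the compensation formula give
\[
W(z,x+\varepsilon)-W(z,x)\ge\lambda E\int_0^\tau e^{-bt}\int_0^\varepsilon W(Z_t,y)g(X_t+\varepsilon-y)\,dy\,dt .
\]
From $x-\varepsilon$, the same dividends can be paid until $\tau_\varepsilon=\inf\{t:X_t<\varepsilon\}\le\tau$. Hence
\[
W(z,x)-W(z,x-\varepsilon)\le\lambda E\int_0^{\tau_\varepsilon}e^{-bt}\int_0^\varepsilon W(Z_t,y)g(X_t-y)\,dy\,dt .
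\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Lemma \ref{occ} provides a dominating function, and $X$ spends no time at the discontinuities of $g$. This proves \eqref{rep} for $\sigma=\infty$. By Lemma \ref{ver}, the continuation of an optimal strategy after $\sigma$ is optimal for $(Z_\sigma,X_\sigma)$. Applying the formula to that continuation gives the general case.
\end{proof}

\begin{lem}\label{equi}
In cases (A), (C) and (D), the function $U(z,x)=e^{-\eta x}u(z,x)$ satisfies $U\le K(1+e^z)$ and is uniformly continuous on $[-R,R]\times[1,\infty)$ for every $R$.
\end{lem}
\begin{proof}
The bound follows from \eqref{hprop} and \eqref{ub}. Let $w=(W(z,x+\varepsilon)-W(z,x))/\varepsilon$. The map $p\mapsto cp+M(e^z-p)^+$ has slopes in $[c-M,c]$. So, for a measurable $\beta$ with values in this interval,
\[
\beta w_x+\cA w=(b+\lambda)w-\lambda\frac{f(z,x+\varepsilon)-f(z,x)}{\varepsilon}.
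\]
For bounded $z$, both $u$ and $f_x=u*g+W(z,0)g$ are $O(e^{\eta x})$. Apply (R2) to $e^{-\eta x_0}w$ on rectangles of fixed size around each level $x_0\ge1$, and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The Marginal Value of a Large Surplus}
For $b>0$ define
\[
A(z)=ME\int_0^\infty e^{-bt+Z_t}dt,\qquad A_1(z)=E\int_0^\infty e^{-bt}A(Z_t)dt=M\int_0^\infty te^{-bt}Ee^{Z_t}dt .
\]
Then $A(z)\le K(1+e^z)$, and $W(z,x)\uparrow A(z)$ as $x\to\infty$. Put $l_*=M$ in case (A) and $l_*=0$ in case (D), and write $X^*=X^{l_*}$ and $\tau^*=\tau^{l_*}$.

\begin{lem}\label{AD}
In cases (A) and (D) there is $C\in(0,\infty)$ such that $U(z,x)\to C$ as $x\to\infty$, locally uniformly in $z$.
\end{lem}
\begin{proof}
Define
\[
\begin{array}{lll}
F=A-W,&\chi(z,y)=e^{-\eta y}\big[\lambda A(z)\bar G(y)-M(u(z,y)-e^z)^+\big]&\text{in case (A)},\\[1mm]
F=W,&\chi(z,y)=e^{-\eta y}M(e^z-u(z,y))^+&\text{in case (D)}.
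\end{array}
\]
Apply \eqref{gap} with $l=l_*$. In case (A) use also $A-J^M=\lambda E\int_0^{\tau^M}e^{-bt}A(Z_t)\bar G(X^M_t)dt$. After the change of measure we obtain
\begin{equation}\label{Frep}
e^{-\eta x}F(z,x)=E^\eta\int_0^{\tau^*}\chi(Z_t,X_t^*)dt .
\end{equation}
In case (A), \eqref{ub} implies
\begin{equation}\label{neg}
e^{-\eta y}(u(z,y)-e^z)^+\le K\one_{\{z\le\eta y+K\}}\le Ke^{\eta y-z}.
\end{equation}
Thus $|\chi(z,y)|\le Ke^{-ky}\cosh z$ in both cases.

Let $\bar\chi(y)=\int\chi(z,y)\pi(dz)$. Since $Z$ and $X^*$ are independent,
\[
\varphi(x):=e^{-\eta x}\int F(z,x)\pi(dz)=E^\eta\int_0^{\tau^*}\bar\chi(X^*_t)dt .
\]
By Lemma \ref{ren}, $\varphi(x)$ tends to a limit $C_0\ge0$. For fixed $z$, the mean and variance of $Z_t$ differ from those of $\pi$ by $O(e^{-at})$. Comparing the Gaussian densities gives $|E\chi(Z_t,y)-\bar\chi(y)|\le K_ze^{-at-ky}$. By \eqref{Frep} and dominated convergence,
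\[
|e^{-\eta x}F(z,x)-\varphi(x)|\le K_z\int_0^\infty e^{-at}E^\eta\big[e^{-kX^*_t};\,t<\tau^*\big]dt\to0 .
\]

We claim that $C_0>0$. In case (D), $\bar\chi$ is continuous and nonnegative, and it is not identically zero because $W>0$. So the function $q$ of Lemma \ref{ren} has a positive integral.

In case (A), suppose that $C_0=0$, that is, $\int_0^\infty q=0$. By \eqref{neg} and the Gaussian tail of $\pi$, we have $\bar\chi(y)\ge-Ke^{-ky^2}$. Integrating \eqref{reneq} then gives
\begin{equation}\label{gauss}
\int_0^x\varphi(x-y)\Big(\int_y^\infty\gamma(s)ds\Big)dy=\int_0^xq(y)dy=-\int_x^\infty q(y)dy\le Ke^{-kx^2}.
\end{equation}
On the other hand, $F\ge A-\overline W$, so $\int F\,d\pi\ge kEe^{-b\tau^0}$. With $j=\lfloor x\rfloor+1$ we have $P(\tau^0\le j)\ge P(S_1>c+1)^j$. Hence $\varphi(x)\ge ke^{-Kx}$, which contradicts \eqref{gauss}.

Finally, for every $\varepsilon>0$,
\[
\int_0^\varepsilon e^{\eta y}U(z,x+y)dy=e^{-\eta x}|F(z,x+\varepsilon)-F(z,x)|\to C_0|e^{\eta\varepsilon}-1| .
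\]
Lemma \ref{equi} now gives the assertion with $C=|\eta|C_0$.
\end{proof}

When $b=0$, neither constant strategy is close to optimal for a large surplus. We adapt the compactness argument in Feller's proof of the renewal theorem \cite[XI.2]{F} to the controlled process.

\begin{lem}\label{Ccase}
In case (C), $u(z,x)\to p$ as $x\to\infty$, locally uniformly in $z$, where $p$ is the unique positive root of
\begin{equation}\label{BS}
M\int(e^z-p)^+\pi(dz)=(\lambda\mu-c)p .
\end{equation}
\end{lem}
\begin{proof}
The left side of \eqref{BS} is positive and decreasing in $p\ge0$, so there is exactly one root. Let $\bar p=\limsup_{x\to\infty}u(0,x)$, which is finite by \eqref{ub}.

Fix $z$ and apply \eqref{rep} at the first time $\sigma$ when $Z$ hits $0$. This time has an exponential tail, so $E\int_0^\sigma(1+e^{Z_t})dt<\infty$. Since $X_t\ge x-S_t$, the integral term in \eqref{rep} tends to $0$ as $x\to\infty$, and $X_\sigma\to\infty$. Therefore $\limsup_{x\to\infty}u(z,x)\le\bar p$ for every $z$.

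Choose $x_j\to\infty$ with $u(0,x_j)\to\bar p$. By Lemma \ref{equi}, along a subsequence $u(z,x_j+y)$ converges locally uniformly on $\R^2$ to a continuous function $u_\infty$ with $0\le u_\infty\le\bar p$. Let $x_j+Y^j$ be an optimal surplus process started at $(0,x_j)$, so that $-S_t\le Y_t^j\le ct$. Apply \eqref{rep} at a fixed time $t$ and integrate over $t\in[0,T]$. Dominated convergence gives
\begin{equation}\label{sweep}
E\int_0^T\big[\bar p-u_\infty(Z_t,Y^j_t)\big]dt\to0\qquad\text{for every }T .
\end{equation}

Suppose that $u_\infty\le\bar p-\varepsilon$ on $I\times[y_1,y_2]$, where $I$ is an open interval and $0<y_1<y_2$. Take $T=y_2/(c-M)$. Consider the event that no claim occurs before $T$ and that $Z_t\in I$ for all $t\in[y_1/c,T]$. Its probability is positive and does not depend on $j$. On this event $(Z,Y^j)$ spends a time of at least $(y_2-y_1)/c$ in $I\times[y_1,y_2]$ before $T$. This contradicts \eqref{sweep}. Hence $u_\infty=\bar p$ on $\R\times(0,\infty)$.

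Now integrate \eqref{hjb} against $\pi$. We have $\int\cA W\,d\pi=0$, because $|W_z|\le W\le K_x(1+e^z)$. Also $W-W*g=W(z,0)\bar G+u*\bar G$. Thus, for every $x>0$,
\[
\int\Big[cu+M(e^z-u)^+-\lambda\,u*\bar G\Big](z,x)\,\pi(dz)=\lambda\bar G(x)\int W(z,0)\pi(dz).
\]
Put $x=x_j+y$, let $j\to\infty$, and then let $y\to\infty$. Since $\int_0^\infty\bar G=\mu$, we find that $\bar p$ solves \eqref{BS}. The same argument with the inequalities reversed shows that $\liminf_{x\to\infty}u(0,x)$ solves \eqref{BS} and is a lower bound for every $\liminf_{x\to\infty}u(z,x)$. So $u(z,x)\to p$, and Lemma \ref{equi} makes the convergence locally uniform.
\end{proof}

For heavy tails we follow the single large claim principle of ruin theory \cite{EV}. We need an error term that is uniform over negative rates.

\begin{lem}\label{Bcase}
In case (B), as $x\to\infty$ and uniformly in $z\le0$,
\begin{equation}\label{heavy}
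u(z,x)=\lambda g(x)\big[(1+o(1))A_1(z)+O(x^{-1/2})\big].
\end{equation}
Moreover, as $z\to-\infty$,
\begin{equation}\label{dur}
A_1(z)\sim Ma^{-2}\,\Gamma(b/a)\,e^{b/a-v^2/2}\,|z|^{-b/a}\log|z| .
\end{equation}
\end{lem}
\begin{proof}
Apply \eqref{rep} with $\sigma=\inf\{t:t+S_t>\sqrt x\}$. This time is independent of $Z$, and $P(\sigma\le t)\le Kt/\sqrt x$ by Markov's inequality. Hence, for $z\le0$,
\begin{equation}\label{small}
E\big[e^{-b\sigma}(1+e^{Z_\sigma})\big]\le Kx^{-1/2}.
\end{equation}
For $t<\sigma$ we have $|X_t-x|\le K\sqrt x$, so $\sigma\le\tau$ when $x$ is large. By \eqref{ub} and \eqref{small}, the event $\{X_\sigma\ge x/2\}$ contributes $O(g(x)x^{-1/2})$ to the last term of \eqref{rep}. The compensation formula for the claims that land in $[0,x/2)$ gives
\begin{align*}
u(z,x)={}&\lambda E\int_0^\sigma e^{-bt}\Big[g(X_t)W(Z_t,0)+\int_0^{x/2}g(X_t-y)u(Z_t,y)dy\Big]dt\\
&+O\big(g(x)x^{-1/2}\big).
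\end{align*}
By regular variation, $g(X_t-y)\le Kg(x)$ for $y\le x/2$, and $g(X_t-y)=(1+o(1))g(x)$ uniformly for $y\le\sqrt x$. By \eqref{ub}, for every $z'$,
\[
A(z')-W(z',\sqrt x)=\int_{\sqrt x}^\infty u(z',y)dy\le K(1+e^{z'})x^{-1/2}.
\]
The square bracket therefore equals $g(x)[(1+o(1))A(Z_t)+O((1+e^{Z_t})x^{-1/2})]$, with errors bounded uniformly in $t<\sigma$ and in the sample point. Finally $E\int_\sigma^\infty e^{-bt}A(Z_t)dt\le Kx^{-1/2}$ by \eqref{small}. This proves \eqref{heavy}.

For \eqref{dur}, write $Ee^{Z_t}=\exp(ze^{-at})Ee^{\xi_t}$, where $Ee^{\xi_t}\to e^{b/a-v^2/2}$. Substitute $t=(\log|z|+s)/a$ in the definition of $A_1$, and use dominated convergence and $\int_\R e^{-bs/a}\exp(-e^{-s})ds=\Gamma(b/a)$.
\end{proof}

\subsection{Locating the Frontier}
When $b\ne0$ the frontier leaves every bounded range of rates, so locally uniform convergence does not locate it. We first confine it to a strip.

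\begin{lem}\label{strip}
Let $\zeta=\log\omega(x)$. There is $R>0$ such that, for all $x>0$,
\[
u(z,x)<e^z\ \text{ if }z>\zeta+R,\qquad u(z,x)>e^z\ \text{ if }z<\zeta-R\log(2+|\zeta|).
\]
\end{lem}
\begin{proof}
The first assertion follows from \eqref{ub}. By Lemmas \ref{AD}--\ref{Bcase}, there is $x_0$ such that $u\ge k\omega$ on $[-1,0]\times[x_0,\infty)$. Apply \eqref{rep} at the time
\[
T=a^{-1}\log(2+|z|)+x_0/(c-M).
\]
Since $|z|e^{-aT}\le1$, the event that no claim occurs before $T$ and that $Z_T\in[-1,0]$ has probability at least $ke^{-\lambda T}$. On this event $X_T\ge x_0$, and $\omega(X_T)\ge e^{-KT}\omega(x)$ by \eqref{hprop}. Hence $u(z,x)\ge k\omega(x)(2+|z|)^{-K}$. For $y=\zeta-z>0$ this gives
\[
\log\big(e^{-z}u(z,x)\big)\ge y-K\log(1+y)-K\log(2+|\zeta|)-K,
\]
which proves the second assertion.
\end{proof}

By Lemma \ref{strip}, for each $x>0$ the equation $V_x(r,x)=1$ has a smallest solution $\rho_-(x)$ and a largest solution $\rho_+(x)$. We can now state the main result.

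\begin{thm}\label{main}
Assume \eqref{standing} and one of (A)--(D). For every $r\in\R$ and $x>0$ an optimal strategy exists. At almost all times before ruin, every optimal strategy pays at rate $M$ when $r_t>\rho_+(X_t)$ and pays nothing when $r_t<\rho_-(X_t)$. As $x\to\infty$, the following hold.
\begin{itemize}
\item[(i)] In case (A), where $\eta<0$, and in case (D), where $\eta>0$,
\[
\rho_\pm(x)=a\eta x+a\log C+o(1),
\]
with the constant $C\in(0,\infty)$ of Lemma \ref{AD}.
\item[(ii)] In case (B), with $n=\log(1/g(x))$,
\[
\rho_\pm(x)=-an-b\log n+a\log\log n+a\log\frac{\lambda M\,\Gamma(b/a)}{a^2}+b-\frac{\hat\delta^2}{4a^2}+o(1).
\]
\item[(iii)] In case (C), $\rho_\pm(x)\to a\log p$, where $p$ is the unique positive root of
\[
e^{-v^2/2}\,\mathcal N\Big(-\frac{\log p}{v}\Big)-p\,\mathcal N\Big(-v-\frac{\log p}{v}\Big)=\frac{\lambda\mu-c}{M}\,p
\]
and $\mathcal N$ is the standard normal distribution function.
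\end{itemize}
\end{thm}
\begin{proof}
The statements about strategies follow from Lemmas \ref{ver} and \ref{strip}. Let $z=z(x)$ be either of $\rho_\pm(x)/a$. Then $e^z=u(z,x)$, and $z$ lies in the strip of Lemma \ref{strip}.

In case (C), $z$ stays bounded, so $e^z\to p$ by Lemma \ref{Ccase}. The equation in (iii) is \eqref{BS} for $\pi=N(-v^2,v^2)$.

In case (B), $z=-n+O(\log n)$ and $n=O(\log x)$. By \eqref{dur}, $x^{-1/2}=o(A_1(z))$. So \eqref{heavy} gives $e^z\sim\lambda e^{-n}A_1(-n)$, and (ii) follows from \eqref{dur} on taking logarithms.

In cases (A) and (D), we have $z=\eta x+O(\log x)$ and $z\le\eta x+R$. We must show that $U(z,x)\to C$. Put $T=(2/a)\log x$, and for an optimal strategy let
\[
\Delta=\int_0^{T\wedge\tau}|l_t-l_*|\,dt .
\]
On $\{T<\tau\}$ we have $\eta(X_T-X_T^*)=-|\eta|\Delta$. Hence \eqref{rep} becomes
\begin{equation}\label{last}
U(z,x)=Q+E^\eta\big[e^{-|\eta|\Delta}U(Z_T,X_T);\,T<\tau\big],
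\end{equation}
where $Q=\lambda e^{-\eta x}E\int_0^{T\wedge\tau}e^{-bt}g(X_t)W(Z_t,0)dt$.

First, $Q\to0$. In case (D), \eqref{mom} gives
\[
Q\le K\int_0^Te^{|b|t}\exp\{-\eta x(1-e^{-at})\}dt .
\]
The part over $[0,1]$ tends to zero by dominated convergence, and the rest is at most $x^Ke^{-kx}$. In case (A), $g(X_t)\le Ke^{-\theta(x-S_t)}$ and $Ee^{\theta S_t}\le e^{Kt}$. By independence and \eqref{mom}, $Q\le x^Ke^{-(\theta-|\eta|)x}$ for large $x$.

Second, $\Delta\to0$ in $P^\eta$-probability, because mean reversion carries the state quickly away from the frontier. Indeed, for almost all $t<T\wedge\tau$ with $l_t\ne l_*$, Lemmas \ref{ver} and \ref{strip} give
\[
\mathrm{sign}(\eta)\,(Z_t-\eta X_t)\ge-K\log x .
\]
Since $Z_t=\eta xe^{-at}+\xi_t+O(\log x)$ and $|X_t-x|\le cT+S_t$, this implies
\[
x(1-e^{-at})\le K(\log x+|\xi_t|+S_t).
\]
By Markov's inequality,
\[
E^\eta\Delta\le M\int_0^T\min\Big\{1,\frac{K\log x}{x(1-e^{-at})}\Big\}dt=O\Big(\frac{\log^2x}{x}\Big).
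\]

Finally, $ze^{-aT}\to0$, so $Z_T$ is Gaussian with bounded mean and variance. Also $P^\eta(S_T\le x/2)\to1$, and on this event $T<\tau$ and $X_T\ge x/2$. By Lemma \ref{AD}, the random variable in \eqref{last} tends to $C$ in probability. It is at most $K(1+e^{Z_T})$ and is therefore uniformly integrable. Thus $U(z,x)\to C$, that is, $z=\eta x+\log C+o(1)$.
\end{proof}

\begin{rem}
In cases (A) and (B), a sufficiently rich company pays at any given interest rate, however negative. In case (A), as $r\to-\infty$, every solution $x$ of $V_x(r,x)=1$ equals $(|r|+a\log C)/(a|\eta|)+o(1)$. In case (D) the picture is reversed. Given $x$, the company pays at any rate $r>\rho_+(x)$, but at that same rate it waits at all sufficiently large surplus levels. So the payment region is not of threshold form in the surplus, even for exponential claims.
\end{rem}

\begin{rem}
For $g(y)=\beta e^{-\beta y}$ and $M<c$, Theorems \ref{fin} and \ref{main} cover all parameter values. If $b>0$, then (A) holds and $\eta$ is the negative root of
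\[
(c-M)s^2+[\beta(c-M)-\lambda-b]s-\beta b=0 .
\]
This is the exponent $S_2$ of the geometric Brownian model in \cite[Section 3]{TZ}, with the effective rate of that model replaced by $b$. So the solvable model of \cite{TZ} supplies the slope of the frontier in the Vasicek model. If $\beta c<\lambda$, then $b_*=-(\sqrt\lambda-\sqrt{\beta c})^2$, and in case (D) $\eta$ is the smaller root of $cs^2+(\beta c-\lambda-b)s-\beta b=0$.
\end{rem}

\section{Concluding Remarks}
Under \eqref{standing}, the condition $b>0$ is necessary for a finite value exactly when $c\ge\lambda\mu$. In the cases treated here, the sign of $b$ also fixes the direction of the dividend frontier. For example, take exponential claims with $c<\lambda\mu$, keep $a$ and $\hat b>0$ fixed, and increase the volatility. The frontier slopes down at first, has a horizontal asymptote at $\hat\delta^2=2a^2\hat b$, and then slopes up. The value becomes infinite once $\hat\delta^2>2a^2(\hat b-b_*)$.

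Some questions remain. We have shown that the constant $C$ in Theorem \ref{main}(i) is positive and finite, but we have no closed formula for it. For $b>0$ we have not treated claims that satisfy neither (A) nor (B), such as lognormal claims. The assumption $M<c$ makes the HJB equation uniformly parabolic in the surplus, and the frontier for $M\ge c$ would need a different regularity argument.

\end{document}
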